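# Blocked graphs and vertex connectivity augmentation within one unit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $a_k(G)$ be the least number of new edges needed to make an undirected graph $G$ $k$-vertex-connected, when any two vertices may be joined. No polynomial algorithm for $a_k(G)$ is known when $k$ is part of the input. We ask how much connectivity can be obtained in polynomial time from the optimal number of edges, and show that at most one unit is lost.

Given any $k$ and any graph $G$ on at least $k+2$ vertices, our algorithm makes $G$ $k$-vertex-connected with at most $a_{k+1}(G)$ edges. In fact it uses at most half as many edges as the directed optimum of Frank and Jordán for target $k+1$. Hence the highest connectivity attainable with a given number of new edges can be approximated within an additive error of one. The main step is a structural theorem on graphs in which no new edge lowers the directed optimum by two. We call these graphs blocked.

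## 1 Introduction

A graph $G=(V,E)$ on $n\ge k+1$ vertices is *$k$-connected* if it has no vertex cut of size less than $k$. Let $a_k(G)$ be the size of a smallest set of new edges whose addition makes $G$ $k$-connected. Jackson and Jordán [9] showed that such a set can be found in polynomial time for each fixed $k$. Végh [13] gave a polynomial algorithm for arbitrary $k$ when $G$ is $(k-1)$-connected. The complexity of the general problem is open, see [11]. The theorem of Frank and Jordán on digraphs [3] gives a solution within a factor of two. For $l$-connected graphs, the algorithms of [7, 8] use $O(k(k-l))$ surplus edges.

These approximations reach the required connectivity but use too many edges. In this paper we keep the number of edges and allow an error in the connectivity. The question is suggested by [9, Section 4.4]. There, for graphs with $a_k(G)$ large compared to $k$, Jackson and Jordán try to reach a $(k-1)$-connected graph by 'saturating' edges, each of which makes full progress against their lower bound for target $k$. *Can a $(k-1)$-connected graph always be reached in polynomial time with at most $a_k(G)$ edges?* The above approximations do not decide this, since $a_k(G)-a_{k-1}(G)$ may be as small as one: take two large disjoint cliques. We shall show that the answer is yes.

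To state the results we need the lower bound of [3]. A *pair* $X=(X^-,X^+)$ consists of two disjoint non-empty subsets of $V$, its *tail* and its *head*. Its *reverse* is $\bar X=(X^+,X^-)$. An arc $uv$ *covers* $X$ if $u\in X^-$ and $v\in X^+$. An edge covers $X$ if one of its two arcs does. The *demand* of $X$ is

$$p_G(X)=k-|V-X^--X^+|-d_G(X^-,X^+),$$

where $d_G$ counts the edges between the two sets. By Menger's theorem, $G$ is $k$-connected if and only if no demand is positive.

Two pairs are *dependent* if some arc covers both, that is, if their tails meet and their heads meet. Otherwise they are *independent*. (This is the ordered version of the notion used in [9].) Let $\nu_k(G)$ be the largest total demand of a family of pairwise independent pairs. By [3], it equals the least number of arcs needed to make the bidirected version of $G$ $k$-connected. An edge covers at most two members of an independent family, so

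$$a_k(G)\ge \nu_k(G)/2. \tag{1}$$

A *fragment* is a non-empty set $S\subset V$ with $S\cup N(S)\ne V$. It is *deficient* if $|N(S)|<k$. Disjoint fragments give independent pairs, so (1) is at least as strong as the bound $t(G)/2$ of [9]. It can still be wrong by a factor of almost two.

Let $n\ge k+2$. We prove in Section 4 that every independent family $\mathcal I$ of total demand $\nu_k(G)$ satisfies

$$a_k(G)\le (\nu_k(G)+|\mathcal I|)/2. \tag{2}$$

Raising $k$ by one raises each demand by one. Thus the directed and undirected optima interlace:

$$\nu_k(G)/2\ \le\ a_k(G)\ \le\ \nu_{k+1}(G)/2\ \le\ a_{k+1}(G). \tag{3}$$

We also show that $|\mathcal I|$ may be replaced in (2) by $\tau_k(G)$, the largest number of pairwise disjoint deficient fragments. In Section 5 we find an augmenting set within these bounds in time polynomial in $n$ alone.

The bounds are close to best possible. Let $G$ be the join of $K_{k-1}$ and $m\ge3$ independent vertices. Then $\nu_k(G)=\tau_k(G)=m$, $\nu_{k+1}(G)=2m$ and $a_k(G)=m-1$.

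Our algorithm adds edges which lower $\nu_k$ by two for as long as they exist. This adapts the saturating edges of [9, 10] to the bound (1). The work lies in understanding the graphs at which it stops, and this is done in Section 3. The proof draws on several earlier ideas. Uncrossing of pairs is from [3], and the exchange of ends between edges covering a tight pair is from [4, 13]. Our link graph is modelled on Fleiner's reduction of symmetric chain covers to matchings [1]. Lemma 2.3 is a weighted form of the size comparison behind Mader's cycle theorem [12]. For edge-connectivity with arbitrary costs, a rounding theorem with an additive loss in connectivity was proved by Hershkowitz, Klein and Zenklusen [6].

## 2 Preliminaries

In this section we collect the inequalities we need and show how to restrict attention to a well-behaved family of pairs. From now on $k\geq 1$, $q=n-k\ge2$, and $H$ is a loopless multigraph on $V$. We write $p=p_H$ and $\nu=\nu(H)=\nu_k(H)$, counting edges with multiplicity. Parallel edges are only a convenience: if $\nu(H)=0$, then the underlying simple graph is $k$-connected.

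### 2.1 Submodular inequalities and covers

Write $X\le Y$ if $X^-\subseteq Y^-$ and $X^+\supseteq Y^+$. Two pairs *cross* if they are dependent and incomparable. For dependent $X,Y$ put

$$X\wedge Y=(X^-\cap Y^-,X^+\cup Y^+),\qquad X\vee Y=(X^-\cup Y^-,X^+\cap Y^+).$$

The *height* of $X$ is $h(X)=|X^-|-|X^+|$. It is strictly increasing, and satisfies $h(\bar X)=-h(X)$ and $h(X)+h(Y)=h(X\wedge Y)+h(X\vee Y)$. We call $X$ *small* if $h(X)<0$.

Let $\chi_X$ be the indicator function of the arcs covering $X$. Then

$$\chi_X+\chi_Y\ge\chi_{X\wedge Y}+\chi_{X\vee Y}. \tag{4}$$

Let $x$ be a non-negative weighting of the edges of the complete graph on $V$. The *edges* and *arcs of $x$* are those of positive weight, and the *size* of $x$ is its total weight. Let $x(X)$ be the weight of the edges covering $X$, and put $\sigma(X)=x(X)-p(X)$. By (4), dependent pairs satisfy

$$\sigma(X)+\sigma(Y)\ge\sigma(X\wedge Y)+\sigma(X\vee Y). \tag{5}$$

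Taking $x=0$ shows that $p$ is supermodular on dependent pairs.

A pair is *tight* if $\sigma(X)=0$ and *violated* if $\sigma(X)<0$. We say that $x$ is a *cover* of a family if no member of the family is violated. If $x$ is a cover of all pairs, and $X,Y$ are tight and dependent, then $X\wedge Y$ and $X\vee Y$ are tight, and (4) holds with equality on the arcs of $x$.

**Lemma 2.1.** *Let $\mathcal K$ be a cross-free family and suppose that $Y$ crosses $X\in\mathcal K$. Then each of $X\wedge Y$ and $X\vee Y$ crosses fewer members of $\mathcal K$ than $Y$ does.*

*Proof.* By reversing all pairs it suffices to consider $X\wedge Y$. It does not cross $X$. Suppose it crosses $Z\in\mathcal K$. Then $Z^-$ meets $X^-\cap Y^-$, and neither $X\le Z$ nor $Y\le Z$.

If $Z^+\cap X^+=\emptyset$, then $Z^+$ meets $Y^+$, and $Z\not\le Y$ because $Y^+$ meets $X^+$. Otherwise $Z\le X$. Then $Z^+$ again meets $Y^+$, and $Z\not\le Y$ because $Z\not\le X\wedge Y$. In both cases $Z$ crosses $Y$. □

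A family $\mathcal C$ is *closed* if it is closed under reversal and contains $X\wedge Y$ and $X\vee Y$ for all dependent $X,Y\in\mathcal C$. Let $\nu(H,\mathcal C)$ be the largest total demand of an independent subfamily of $\mathcal C$. A subfamily which attains this value and has only positive demands is an *optimal family of $\mathcal C$*. When $\mathcal C$ is not mentioned, it is the family of all pairs.

The next statement is the min-max theorem of [3], applied to the crossing bi-supermodular function which equals $\max\{p,0\}$ on $\mathcal C$ and zero elsewhere.

**Theorem 2.2.** [3] *Let $\mathcal C$ be closed. The smallest size of a multiset of arcs covering each $X\in\mathcal C$ at least $p(X)$ times is $\nu(H,\mathcal C)$.*

Replace each arc of such a multiset by an edge of weight $1/2$. This gives a half-integral cover of $\mathcal C$ of size $\nu(H,\mathcal C)/2$, and by the argument for (1) no cover is smaller. The same count shows that if $x$ is a minimum cover and $\mathcal I$ is an optimal family, then all members of $\mathcal I$ are tight and each arc of $x$ covers exactly one of them.

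### 2.2 Independent tight pairs

Let $x$ be a cover of all pairs. Let $w(e)$ be $x(e)$ plus the multiplicity of $e$ in $H$, and let $w(v,S)$ be the $w$-weight of the edges from $v$ to $S$. Then

$$w(X)\ge|X^-|+|X^+|-q, \tag{6}$$

with equality exactly for the tight pairs. Applying (6) to $(X^--v,X^+)$ gives

$$w(v,X^+)\le1\quad\text{if $X$ is tight, $v\in X^-$ and $|X^-|\ge2$.} \tag{7}$$

**Lemma 2.3.** *Let $X,Y$ be independent tight pairs with $R=X^-\cap Y^-\ne\emptyset$.*

*(a) If $|X^-|,|Y^-|\ge2$, then $h(X)+h(Y)\ge0$. In case of equality $R=\{v\}$ for some $v$, and every arc of $x$ which covers $X$ or $Y$ has tail $v$.*

*(b) $X$ and $Y$ are not both small.*

*Proof.* The heads of $X$ and $Y$ are disjoint. Put $Z=(R,X^+\cup Y^+)$.

(a) Tightness gives $h(X)=w(X)+q-2|X^+|$, and similarly for $Y$. Using (6) for $Z$ we obtain

$$h(X)+h(Y)\ge\big(w(X)+w(Y)-w(Z)\big)+\big(2|R|-w(Z)\big).$$

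The first term is non-negative, and so is the second by (7). If $h(X)+h(Y)=0$, then $Z$ is tight and both terms vanish. Thus $w(v,Z^+)=2$ for all $v\in R$, and (7) applied to $Z$ gives $|R|=1$. Since the first term vanishes, every arc of $x$ covering $X$ or $Y$ covers $Z$.

(b) Suppose both are small. By (a) we may assume that $X^-=\{v\}$. Subtracting the equality for $X$ from (6) for $Z$ gives $w(v,Y^+)\ge|Y^+|\ge2$. Hence $Y^-=\{v\}$ by (7). But then $w(v,Y^+)=1+|Y^+|-q<|Y^+|$. □

In particular, the small members of an optimal family have pairwise disjoint tails.

### 2.3 Grounded families and central pairs

Let $\mathcal I$ be an independent family, and let $\bar{\mathcal I}$ consist of the reverses of its members. A pair $Y$ is *above* $\mathcal I$ if $X\le Y$ for every $X\in\mathcal I$ which is dependent with $Y$. It is *central* if both $Y$ and $\bar Y$ are above $\mathcal I$. Let $\mathcal C(\mathcal I)$ be the family of central pairs. We call $\mathcal I$ *grounded* if $\mathcal I\subseteq\mathcal C(\mathcal I)$.

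The family $\mathcal C(\mathcal I)$ is closed. To see this, let $Y,Y'$ be dependent and above $\mathcal I$, and let $X\in\mathcal I$. If $X$ is dependent with $Y\vee Y'$, then it is dependent with one of the two, say $Y$, and $X\le Y\le Y\vee Y'$. If $X$ is dependent with $Y\wedge Y'$, then again $X\le Y$, say. Now $X^+\supseteq Y^+$ meets the head of $Y'$, so $X\le Y'$ as well.

We *uncross* a multiset of pairs by repeatedly replacing two crossing members $X,Y$ by $X\wedge Y$ and $X\vee Y$, and discarding members of non-positive demand. The total demand never falls, and by (4) the number of members covered by any given arc never rises. Each step discards a member or increases $\sum h^2$. Hence we reach a cross-free multiset after a number of steps polynomial in $n$ and the size of the multiset.

**Lemma 2.4.** *From an optimal family $\mathcal J$ of a closed family $\mathcal C$ we can construct, in polynomial time, a grounded optimal family $\mathcal I$ of $\mathcal C$ with $|\mathcal I|\le|\mathcal J|$.*

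*Proof.* Uncross the multiset $\mathcal J+\bar{\mathcal J}$, always treating $X,Y$ and $\bar X,\bar Y$ together. The result $\mathcal M$ is cross-free and closed under reversal, and each arc covers at most two of its members. All members of a chain are covered by a common arc, so $\mathcal M$ has no chain of three members, counted with multiplicity.

Let $\mathcal I$ be the set of minimal members of $\mathcal M$. It is independent and grounded, and $\bar{\mathcal I}$ is the set of maximal members. Each member of $\mathcal M$ is minimal or maximal, and a repeated member is both. Thus $\mathcal M\subseteq\mathcal I+\bar{\mathcal I}$, and

$$2\nu(H,\mathcal C)\le p(\mathcal M)\le2p(\mathcal I)\le2\nu(H,\mathcal C).$$

So $\mathcal I$ is optimal, $\mathcal M=\mathcal I+\bar{\mathcal I}$, and $|\mathcal I|\le|\mathcal J|$. □

Now let $\mathcal I$ be a grounded optimal family. A *solution* is a cover of all pairs of size $\nu/2$. A *central solution* is a cover of $\mathcal C(\mathcal I)$ of size $\nu/2$. Since $\mathcal I\subseteq\mathcal C(\mathcal I)$, this is the minimum size.

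If $uv$ is an arc of a central solution, then $uv$ covers a unique $X\in\mathcal I$ and $vu$ covers a unique $X'\in\mathcal I$. We call $(X,X')$ the *type* of $uv$. By the definition of centrality,

$$\text{an arc of type $(X,X')$ covers a central pair $Y$ if and only if } X\le Y\le\bar{X'}. \tag{8}$$

In particular $X\le\bar{X'}$. The *weight of a type* is the total weight of the arcs of that type.

**Lemma 2.5.** *For each central solution $x$ there is a solution $x'$ which gives every type the same weight. It can be chosen half-integral if $x$ is half-integral. If some type has weight more than $1/2$, it can be chosen to have an edge of weight more than $1/2$.*

*Proof.* Let $D$ be a multiset of $\nu$ arcs given by Theorem 2.2 for the family of all pairs. Each arc of $D$ covers exactly one member of $\mathcal I$. For $X\in\mathcal I$, let $T_X$ be the multiset of tails of the $p(X)$ arcs of $D$ which cover $X$.

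The arcs of $x$ covering $X$ have total weight $p(X)$. Split the edges of $x$ into parallel pieces, and move the tails of the arcs covering $X$ to $T_X$, so that each element of $T_X$ receives weight one. Do this for every $X\in\mathcal I$; each end of each piece is moved once. Call the result $x'$. Types are preserved, because $X\le\bar{X'}$ for each type $(X,X')$.

If $x$ is half-integral, we use pieces of weight $1/2$. If a type has weight $\mu>1/2$, we may send weight $\min\{\mu,1\}$ of it to a single edge.

By (8), $x'$ is a central solution. Suppose it violates some pair, and choose such a pair $Y$ crossing as few members of $\mathcal I\cup\bar{\mathcal I}$ as possible. This family is cross-free and tight, so $Y$ crosses none of its members by (5) and Lemma 2.1. As $Y$ is not central, we may assume, after reversing it if necessary, that it lies strictly below some member of $\mathcal I$. By independence, it then lies below every member of $\mathcal I$ with which it is dependent. Counting the arcs of $D$ which cover $Y$, we get

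$$p(Y)\le\sum_{X\in\mathcal I,\ X>Y}|T_X\cap Y^-|\le x'(Y),$$

where the elements of $T_X$ are counted with multiplicity. This is a contradiction. □

## 3 Blocked Graphs

Adding an edge lowers $\nu$ by at most two. We say that $e$ is *saturating* if $\nu(H+e)=\nu-2$, and that $H$ is *blocked* if $\nu>0$ and no edge is saturating.

If $x$ is a solution, then reducing $x(e)$ by $\min\{1,x(e)\}$ gives a cover for $H+e$. Hence

$$\nu(H+e)\le\nu-2\min\{1,x(e)\}. \tag{9}$$

**Lemma 3.1.** *Let $H$ be blocked and let $\mathcal I$ be a grounded optimal family.*

*(a) Every central solution gives each type weight at most $1/2$.*

*(b) $\nu(H+f,\mathcal C(\mathcal I))\ge\nu-1$ for every edge $f$.*

*Proof.* Part (a) follows from Lemma 2.5, (9) and the integrality of $\nu(H+e)$. If (b) fails, take a cover of $\mathcal C(\mathcal I)$ for $H+f$ of size at most $\nu/2-1$, and add weight one on $f$. This is a central solution for $H$ which contradicts (a). □

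Thus a half-integral solution of a blocked graph consists of $\nu$ edges of weight $1/2$, and its arcs have distinct types. Each tight pair $Y$ is covered by exactly $2p(Y)$ of these arcs.

**Theorem 3.2.** *If $H$ is blocked, then every grounded optimal family has a small member of demand one.*

*Proof.* Choose a counterexample $\mathcal I$ with $|\mathcal I|$ as small as possible and, subject to this, with $\sum_{X\in\mathcal I}h(X)$ as large as possible.

A *candidate* for a half-integral solution $x$ is a central tight pair $W\notin\mathcal I$ with $p(W)>0$. A *leak* of $W$ is an arc of $x$ which covers some $X\in\mathcal I$ with $X\le W$, but does not cover $W$.

Each member of $\bar{\mathcal I}$ is a candidate. Indeed, if $X$ and $\bar X$ were both in $\mathcal I$, then all $2p(X)$ arcs of $x$ covering $X$ would have type $(X,\bar X)$.

**Claim 3.3.** *Every candidate $W$ has a leak, and $|W^-|\ge2$.*

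*Proof.* Let $\mathcal S=\{X\in\mathcal I:X\le W\}$. By (8), each arc of $x$ covering $W$ covers a member of $\mathcal S$. So if $W$ has no leak, then $p(W)=p(\mathcal S)$. Since $W$ is central, $\mathcal I'=\mathcal I-\mathcal S+W$ is then a grounded optimal family. It is smaller than $\mathcal I$, or has the same size and a larger sum of heights. Hence it has a small member of demand one, which must be $W$. But then $\mathcal S$ consists of a single small pair of demand one, a contradiction.

Suppose $W^-=\{v\}$, and let $vb$ be a leak, covering $X\le W$. Then $X^-=\{v\}$ and $b\in X^+-W^+$. Applying (6) to $(\{v\},W^++b)$ gives $w(vb)\ge1$, and applying (7) to $\bar X$ gives $w(vb)\le1$. This is impossible because $x(vb)=1/2$. □

Call a candidate *branching* if the arcs of $x$ which cover it do not all cover the same member of $\mathcal I$. Choose a half-integral solution $x$ and a candidate $W$ for $x$ such that $h(W)$ is minimum and, subject to this, $W$ is branching if possible. Fix a leak of $W$, and let $(A,B)$ be its type. By (8),

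$$A\le W,\qquad A\le\bar B,\qquad W\not\le\bar B.$$

We shall prove that $B$ is small and has demand one.

**Claim 3.4.** *$B$ is small.*

*Proof.* Since $W$ is central and $W\not\le\bar B$, the candidates $W$ and $\bar B$ are independent. Both tails contain $A^-$, so Lemma 2.3(a) applies by Claim 3.3. If equality holds there, then $A^-=\{v\}$ and all arcs of $x$ covering $\bar B$ have tail $v$. These arcs all have type $(A,B)$, and there are at least two of them, which is impossible. Thus $h(W)+h(\bar B)>0$. As $h(W)\le h(\bar B)$, we get $h(B)<0$. □

Call a half-integral solution $x'$ *similar* to $x$ if it has an arc of type $(A,B)$, $W$ is tight for $x'$, and $W$ is branching for $x'$ exactly when it is branching for $x$.

**Claim 3.5.** *Let $x'$ be similar to $x$, and let $Y$ be a central pair which is tight for $x'$ and satisfies $A<Y<\bar B$. Then $Y$ and $W$ are dependent, and $Y\wedge W=A$.*

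*Proof.* The arc of type $(A,B)$ covers $Y$, so $p(Y)>0$. Since $A<Y$ and $B<\bar Y$, both $Y$ and $\bar Y$ are candidates for $x'$.

Suppose $Y$ and $W$ are independent. Lemma 2.3(a) gives $h(\bar Y)\le h(W)$, and equality holds by the choice of $W$. So $A^-=\{v\}$, and all arcs of $x'$ covering $W$ or $Y$ have tail $v$ and therefore cover $A$. In particular $W$ is not branching. At least two arcs of $x'$ cover $Y$ and their types differ, so their reverses cover different members of $\mathcal I$. Thus $\bar Y$ is branching, contrary to the choice of $W$.

Hence $Y\wedge W$ exists, and it is central and tight. It lies between $A$ and $\bar B$, so it has positive demand and differs from $W$. Its height is less than $h(W)$, so it is not a candidate. It therefore belongs to $\mathcal I$, and equals $A$. □

We next describe $x$ by an auxiliary graph. Let $\mathcal L$ be a maximal cross-free family of central pairs, tight for $x$ and of positive demand, which is closed under reversal and contains $\mathcal I$ and $W$. Call a central pair *smooth* if it crosses no member of $\mathcal L$. By maximality, a smooth pair of positive demand is tight for $x$ only if it belongs to $\mathcal L$.

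The members of $\mathcal L$ covered by an arc of $x$ form a chain $Y_1<\dots<Y_m$ with $m\ge2$. Here $Y_1\in\mathcal I$, $Y_m\in\bar{\mathcal I}$, and no other term is in $\mathcal I\cup\bar{\mathcal I}$. The *link graph* $L$ is the loopless multigraph on $\mathcal L-\bar{\mathcal I}$ to which each edge of $x$ contributes the *links* $Y_t\bar Y_{t+1}$, $1\le t<m$. (The two arcs of an edge define the same links.)

Each vertex $Y$ of $L$ has degree $2p(Y)$. If $YZ$ is a link, then $Y<\bar Z$ and no member of $\mathcal L$ lies strictly between $Y$ and $\bar Z$.

A *route* is a chain $Y_1<\dots<Y_m$ in $\mathcal L$, with $Y_1\in\mathcal I$ and $Y_m\in\bar{\mathcal I}$, together with a link joining $Y_t$ to $\bar Y_{t+1}$ for each $t<m$. The reversed chain is a route on the same links. Any arc from $Y_1^-$ to $Y_m^+$, or its underlying edge, *realises* the route. By (8), such an arc covers a smooth pair $Y$ exactly when $Y$ is a term of the route or $Y_t<Y<Y_{t+1}$ for some $t$. In particular, the members of $\mathcal L$ it covers are precisely the terms of the route.

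Let $\xi$ be a non-negative weighting of the links with total weight $p(Y)$ at each vertex $Y$. The totals at $Y$ and $\bar Y$ agree whenever both are vertices. Hence any link of positive weight extends to a route whose links have positive weight, and subtracting a multiple of this route preserves the agreement. So $\xi$ decomposes into weighted routes, as a flow decomposes into paths. Realising these routes gives an edge weighting $x_\xi$ of size $p(\mathcal I)/2=\nu/2$.

**Claim 3.6.** *If all values of $\xi$ are sufficiently close to $1/2$, then $x_\xi$ is a central solution for every choice of decomposition. If $\xi\equiv1/2$, then $x_\xi(Y)=x(Y)$ for all smooth $Y$.*

*Proof.* The members of $\mathcal L$ are tight for $x_\xi$. For a smooth $Y\notin\mathcal L$, the value $x_\xi(Y)$ is the total weight of the links $ZZ'$ with $Z<Y<\bar{Z'}$. It equals $x(Y)$ when $\xi\equiv1/2$, and $x(Y)>p(Y)$ whenever $p(Y)>0$. So no smooth pair is violated when $\xi$ is close to $1/2$. By (5) and Lemma 2.1, a violated central pair crossing as few members of $\mathcal L$ as possible would be smooth. □

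No $Y\in\mathcal L$ satisfies $A<Y<\bar B$. Otherwise $Y$ and $W$ would be dependent by Claim 3.5, hence comparable, and $Y\wedge W\in\{Y,W\}$ could not be $A$. So our leak contributes a single link $\lambda_1=AB$, which is a route by itself.

All degrees in $L$ are even, so $\lambda_1$ lies on a cycle $C$, possibly of length two.

**Claim 3.7.** *$C$ is odd.*

*Proof.* Otherwise give the links of $C$ weights $1/2+\varepsilon$ and $1/2-\varepsilon$ alternately, starting with $\lambda_1$, and give the other links weight $1/2$. For small $\varepsilon>0$, Claim 3.6 yields a central solution in which the type $(A,B)$ has weight more than $1/2$. This contradicts Lemma 3.1(a). □

Write $C=\lambda_1\lambda_2\dots\lambda_{2r+1}$, starting and ending at $B$, and call its links of odd index *red*. The vertex $B$ is on two red links, and every other vertex is on at most one.

Since $\mathcal I$ is a counterexample, Claim 3.4 gives $p(B)\ge2$. So $B$ has degree at least four, and every vertex of $L$ is on a link which is not red. Starting from $B$, we can therefore build a route $\rho$ with no red link.

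Decompose $\xi\equiv1/2$ into routes of weight $1/2$, one of which is $\rho$. By Claim 3.6 and Lemma 2.5, there is a half-integral solution $x'$ whose edges realise these routes. By (8) it agrees with $x$ on smooth pairs.

This solution is similar to $x$. Indeed, $W$ is tight and $\lambda_1$ is one of the routes. Moreover, by the minimality of $h(W)$, every member of $\mathcal L$ strictly below $W$ is in $\mathcal I$. So for both $x$ and $x'$, the members of $\mathcal I$ covered by the arcs which cover $W$ are just the neighbours of $\bar W$ in $L$. Let $\alpha$ be the arc of $x'$ of type $(A,B)$.

An *expansion* of a pair $Y$ is a function $c:\mathcal L\to\mathbb Z$ such that

$$\sum_{Z\in\mathcal L}c(Z)\chi_Z\le\chi_Y$$

holds on all arcs, with equality on the arcs of $x'$. We write $\mathbf 1_Z$ for the indicator function of a single member $Z\in\mathcal L$.

**Claim 3.8.** *Let $Y$ be central and tight for $x'$.*

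*(a) $Y$ has an expansion which is non-negative on $\mathcal I\cup\bar{\mathcal I}$.*

*(b) If $Y\ne B,\bar B$, then $Y$ has an expansion with $c(B)=c(\bar B)=0$.*

*Proof.* (a) We use induction on the number of members of $\mathcal L$ crossed by $Y$. If $Y$ is smooth, then it is tight for $x$. So either $Y\in\mathcal L$ and we take $\mathbf 1_Y$, or $p(Y)=0$ and we take $c=0$.

Otherwise $Y$ crosses some $Z\in\mathcal L$, and $Z\notin\mathcal I\cup\bar{\mathcal I}$ as $Y$ is central. By Lemma 2.1, the tight pairs $Y\wedge Z$ and $Y\vee Z$ have expansions $c_1,c_2$ as in (a). By (4) we may take $c_1+c_2-\mathbf 1_Z$.

(b) Suppose first that neither $\alpha$ nor its reverse covers $Y$, and take $c$ from (a). Equality on these two arcs gives $c(A)+c(\bar B)=0=c(B)+c(\bar A)$. So $c(B)=c(\bar B)=0$.

In the remaining case we may assume, by reversing $Y$, that $A\le Y<\bar B$. If $Y=A$, take $\mathbf 1_A$. Otherwise $Y\wedge W=A$ by Claim 3.5. The head of the tight pair $Y\vee W$ lies in $W^+$, which contains neither end of $\alpha$. By the first case, $Y\vee W$ has an expansion $c'$ vanishing at $B$ and $\bar B$. Since $A,W\notin\{B,\bar B\}$, we may take $\mathbf 1_A+c'-\mathbf 1_W$. □

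We can now complete the proof of the theorem. Let $f$ be the edge of $x'$ realising $\rho$. Let $\mathcal J$ be an optimal family of $\mathcal C(\mathcal I)$ for $H+f$, and suppose that $f$ covers $\gamma$ of its members. Each of the other $\nu-1$ edges of $x'$ covers at most two members, so Lemma 3.1(b) gives

$$\nu-1\le p(\mathcal J)-\gamma\le\sum_{Y\in\mathcal J}x'(Y)-\gamma\le\nu-1-\gamma/2.$$

Thus $\gamma=0$, all members of $\mathcal J$ are tight for $x'$, and every edge of $x'$ other than $f$ covers two of them. Since $f$ covers $B$, we have $B,\bar B\notin\mathcal J$.

Let $c$ be the sum of the expansions given by Claim 3.8(b) for the members of $\mathcal J$. Put $y(Z)=c(Z)+c(\bar Z)$, so that $y(B)=0$. Define the *value* of a route, or of an initial segment of a route, as the sum of $y$ over its terms. Evaluating the expansions on both arcs of a realising edge shows that every route has value at most two. It also shows that each route of our decomposition other than $\rho$ has value exactly two.

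For a vertex $Y$ of $L$, let $\pi(Y)$ be the largest value of an initial segment of a route whose last term is $Y$. The only such segment for $B$ is $B$ itself, so $\pi(B)=0$.

If $YZ$ is a link, then a segment ending at $Y$, followed by the reverse of a segment ending at $Z$, is a route. Hence $\pi(Y)+\pi(Z)\le2$. A red link lies on a route of the decomposition other than $\rho$, so for a red link equality holds. Adding these relations along $C$ with alternating signs gives

$$2\pi(B)\ge2(r+1)-2r=2.$$

This contradiction proves the theorem. □

## 4 Augmenting within One Unit

Let $s(\mathcal I)$ denote the number of small members of $\mathcal I$. We show that whenever we have to add an edge which is not saturating, we can dispose of a small member.

**Lemma 4.1.** *Suppose $\nu(H)>0$, and let $\mathcal I$ be a grounded optimal family for $H$. Then there are an edge $e$ and a grounded optimal family $\mathcal I'$ for $H+e$ such that*

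$$\nu(H+e)+s(\mathcal I')\le\nu(H)+s(\mathcal I)-2.$$

*Proof.* If there is a saturating edge $e$, let $\mathcal I'$ consist of the members of $\mathcal I$ which have positive demand in $H+e$. This family is grounded, and it is optimal because its total demand is at least $\nu-2$.

So suppose that $H$ is blocked. By Theorem 3.2, $\mathcal I$ has a small member $B$ with $p(B)=1$. Let $x$ be any solution, and let $e$ be any edge of $x$ which covers $B$. By (9) and Lemma 3.1(b),

$$\nu(H+e)=\nu(H+e,\mathcal C(\mathcal I))=\nu-1.$$

So Lemma 2.4 gives a grounded optimal family $\mathcal I'\subseteq\mathcal C(\mathcal I)$ for $H+e$.

Let $Y$ be a small member of $\mathcal I'$. Each arc of $x$ covering $Y$ covers some $X\in\mathcal I$ with $X\le Y$, and such an $X$ is small. If all these arcs cover $B$, then

$$1\le p(Y)\le x(Y)\le x(B)=1.$$

In this case $p(Y)=1$ and $e$ covers $Y$, which is impossible since $Y$ has positive demand in $H+e$.

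Thus $Y^-$ contains the tail of a small member of $\mathcal I-B$. The small members of $\mathcal I'$ have disjoint tails, by Lemma 2.3(b) applied to $H+e$. Hence $s(\mathcal I')\le s(\mathcal I)-1$. □

**Lemma 4.2.** *If $\mathcal I$ is an optimal family for $G$, then $s(\mathcal I)\le\tau_k(G)$.*

*Proof.* Let $X\in\mathcal I$ be small. If $|X^-|\ge2$, then (7) gives $d_G(X^-,X^+)\le|X^-|<|X^+|$. If $|X^-|=1$, then $d_G(X^-,X^+)=1+|X^+|-q-p_G(X)<|X^+|$. In both cases some vertex of $X^+$ has no neighbour in $X^-$, so $X^-$ is a fragment. It has at most $k-p_G(X)<k$ neighbours. These fragments are pairwise disjoint by Lemma 2.3(b). □

**Theorem 4.3.** *Let $G$ be a graph on at least $k+2$ vertices, and let $\mathcal J$ be an independent family of total demand $\nu_k(G)$. Then*

$$a_k(G)\le\frac{\nu_k(G)+\min\{|\mathcal J|,\tau_k(G)\}}2\le\frac{\nu_{k+1}(G)}2 .$$

*Proof.* Delete the members of demand zero from $\mathcal J$ and apply Lemma 2.4. This gives a grounded optimal family $\mathcal I$, and $s(\mathcal I)\le\min\{|\mathcal J|,\tau_k(G)\}$ by Lemmas 2.4 and 4.2.

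Now apply Lemma 4.1 repeatedly, starting with $H=G$. The quantity $\nu+s$ is non-negative and falls by at least two in each step. So we reach $\nu=0$ after adding at most $(\nu_k(G)+s(\mathcal I))/2$ edges. Deleting parallel edges leaves a $k$-connected simple graph.

The second inequality holds because $\mathcal J$ has total demand $\nu_k(G)+|\mathcal J|$ with respect to $k+1$. □

## 5 Algorithmic aspects and corollaries

The extremal choices of Section 3 were used only to show that $B$ exists. To carry out Lemma 4.1, it suffices to compute minimum covers and optimal families. For the family of all pairs this is known [2, 3]. We include a proof which also handles central pairs.

**Lemma 5.1.** *Let $\mathcal C$ be the family of all pairs, or $\mathcal C(\mathcal I)$ for a given independent family $\mathcal I$. Then a minimum cover and an optimal family of $\mathcal C$ can be found in polynomial time.*

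*Proof.* We first solve the separation problem for covers. Given $x$ and distinct vertices $a,b$, we minimise

$$\sigma(Y)+k=|V-Y^--Y^+|+w(Y)$$

over the pairs $Y\in\mathcal C$ covered by $ab$. Take two nodes $v',v''$ for each vertex $v$. Add an arc $v'v''$ of capacity one, an arc $v''v'$ of infinite capacity, and arcs $u''v'$ of capacity $w(uv)$ for $u\neq v$. The finite $a''b'$-cuts correspond to the pairs $Y$ covered by $ab$: the source side contains $v''$ when $v\in Y^-$, and $v'$ when $v\notin Y^+$. The capacity of the cut is $\sigma(Y)+k$.

The condition that $Y$ is above $\mathcal I$ consists of the following implications, for $X\in\mathcal I$ and $u\in X^-$.

- If $b\in X^+$, then $u\in Y^-$ forces $X^-\subseteq Y^-$ and $Y^+\subseteq X^+$.
- If $b\notin X^+$, then $u\in Y^-$ forces $Y^+\cap X^+=\emptyset$.

In each case one node on the source side forces others onto the source side. The conditions for $\bar Y$ have the same form for the sink side. All of them can be imposed by arcs of infinite capacity, so separation reduces to minimum cut computations.

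The ellipsoid method [5] now gives a minimum cover, and an optimal dual solution with support of polynomial size. Add the dual solution to its reverse. We obtain non-negative weights $z$ on some $m$ pairs of $\mathcal C$, which we may take to have positive demand, such that each arc covers weight at most one and $\sum z(Y)p(Y)=\nu(H,\mathcal C)$.

Put $N=nm+1$, take $\lfloor Nz(Y)\rfloor$ copies of each $Y$, and uncross. Since demands are at most $n$, the resulting cross-free multiset has total demand greater than $N(\nu(H,\mathcal C)-1)$. Its chains have at most $N$ members. By repeatedly removing one copy of each minimal member, we split it into at most $N$ independent families. One of these is optimal. □

The input of the algorithm is a graph $G$ and a positive integer $k\le n-2$.

**Algorithm**

*Step 1. (Initial family)* Put $H=G$. Find an optimal family, and make it a grounded optimal family $\mathcal I$ by Lemma 2.4.

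*Step 2. (Saturating edge)* If $\nu(H)=0$, output the added edges, omitting repetitions and edges of $G$, and stop. Otherwise compute $\nu(H+e)$ for all edges $e$. If some $e$ is saturating, add it to $H$, delete the members of demand zero from $\mathcal I$, and repeat Step 2.

*Step 3. (Blocked case)* Choose a small $B\in\mathcal I$ of demand one, a solution $x$, and an edge $e$ of $x$ covering $B$. Add $e$ to $H$. Replace $\mathcal I$ by a grounded optimal family of $\mathcal C(\mathcal I)$ for the new graph, and go to Step 2.

Each added edge lowers $\nu$, and $\nu_k(G)\le n(n-1)$. Together with Lemmas 4.1, 4.2 and 5.1, this gives the following.

**Theorem 5.2.** *Given $k$ and a graph $G$ on $n\ge k+2$ vertices, the Algorithm finds, in time polynomial in $n$, a set $F$ of new edges such that $G+F$ is $k$-connected,*

$$|F|\le\nu_{k+1}(G)/2\le a_{k+1}(G),\qquad\text{and}\qquad|F|\le a_k(G)+\tau_k(G)/2 .$$

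### 5.1 Corollaries

We first return to the question of the introduction. For an integer $\beta\ge0$, let $\kappa_\beta(G)$ be the largest connectivity which can be reached by adding at most $\beta$ edges to $G$. Put $\nu_0(G)=0$.

**Corollary 5.3.** *Let $k_0$ be the largest integer with $0\le k_0\le n-1$ and $\nu_{k_0}(G)\le2\beta$. Then*

$$k_0-1\le\kappa_\beta(G)\le k_0 .$$

*A set of at most $\beta$ new edges giving connectivity at least $\kappa_\beta(G)-1$ can be found in polynomial time.*

*Proof.* The upper bound is (1). The number $k_0$ can be computed in polynomial time by [3]. The rest is trivial if $k_0\le1$, and otherwise follows from Theorem 5.2 with $k=k_0-1$. □

Both values occur. For $G=K_{3,3}$ we have $k_0=4$ when $\beta=3$ or $\beta=4$, while $\kappa_3(G)=3$ and $\kappa_4(G)=4$. Deciding between the two values for all $G$ and $\beta$ is equivalent to computing $a_k(G)$, and we do not settle this.

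The interlacing (3) also shows that, for any one graph, the Algorithm is nearly optimal in the usual sense for all but a few targets.

**Corollary 5.4.** *Let $G$ be a graph on $n$ vertices and let $\varepsilon>0$. The Algorithm uses at most $(1+\varepsilon)a_k(G)$ edges for all but at most $2\ln n/\ln(1+\varepsilon)$ of the targets $k\le n-2$.*

*Proof.* If $\nu_k(G)=0$, no edge is added. Otherwise Theorem 5.2 and (1) bound the ratio $|F|/a_k(G)$ by $\nu_{k+1}(G)/\nu_k(G)$. These quotients are at least one, and their product is at most $\nu_{n-1}(G)<n^2$. □
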